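\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem*{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bstar}{\bm{\beta}^*}
\newcommand{\bu}{\bm{u}}
\newcommand{\ustar}{\bm{u}^*}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence of the EM Algorithm for Two Component\\ Mixed Linear Regression via a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expectation-Maximization (EM) algorithm is a standard tool for fitting models with latent variables. The symmetric mixture of two linear regressions is one of the few models in which it provably succeeds from a random start. That theorem, due to Kwon, Qian, Caramanis, Chen and Davis, was proved by following the iterates through four phases, with separate arguments at low and high signal-to-noise ratio (SNR). We give a short proof that has one phase and treats every SNR at once. The distance to the true parameter does not contract under EM. We show that this distance, measured in a suitable norm and divided by the component of the iterate along the true parameter, contracts on an entire half-space. The finite-sample theorem follows by one induction, with the original sample size and iteration count, and with no need for a modified algorithm in the early steps.
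\end{abstract}

\section{Introduction}
The EM algorithm \citep{dempster} fits a latent variable model by alternately imputing the latent variables and refitting the parameters. Since the likelihood is not concave, a guarantee of global convergence has to come from the structure of the model. \citet{kwon19} found such a guarantee for Mixed Linear Regression (MLR) with two symmetric components.

Their proof is long for a reason: the likelihood has saddle points orthogonal to the true parameter, and an EM step can increase the $\ell_2$ error. They therefore measure progress first by the cosine of the angle to the true parameter, then by its sine, and finally by the distance. Each measure needs its own population estimate and its own finite-sample argument.

In this work, we show that one measure of progress is enough. The resulting proof is complete in the appendices. Beyond textbook facts about Gaussian variables and least squares, it uses only the standard concentration bound for sample covariance matrices.

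\subsection{Basic Setup and the EM Algorithm}
We observe independent pairs $(\bx_i,y_i)\in\R^d\times\R$ with
\[
y_i=z_i\ip{\bx_i}{\bstar}+e_i .
\]
Here $\bx_i\sim\N(0,I_d)$, $e_i\sim\N(0,\sigma^2)$ and the uniform sign $z_i$ are independent, $\sigma>0$ is known, and $\bstar\neq0$. The SNR is $\eta=\|\bstar\|/\sigma$. Given a current iterate $\bbeta$, EM imputes the responses $g_i=y_i\tanh(y_i\ip{\bx_i}{\bbeta}/\sigma^2)$ and regresses them on the covariates:
\begin{equation}\label{eq:em}
\mbox{(EM)}\qquad \tilde\bbeta'=\Big(\frac1n\sum_{i=1}^n\bx_i\bx_i^\top\Big)^{-1}\Big(\frac1n\sum_{i=1}^n g_i\bx_i\Big).
\end{equation}
Omitting the inverse matrix gives the variant that \citet{kwon19} call Easy-EM. As in their paper, we use \emph{sample splitting}: every iteration receives $n$ new samples.

\subsection{Related Work and Main Contributions}
\citet{bwy} introduced the method of comparing finite-sample EM with its population limit, and proved local convergence for MLR at high SNR. \citet{kyb} enlarged the basin of attraction to a cone, and observed that $\ell_2$ contraction fails at large angles. For mixtures of two Gaussians, global convergence was proved by \citet{xhm} and \citet{dtz}, and sharpened by \citet{wz}.

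For MLR, the global result is that of \citet{kwon19}, whose analysis begins with Easy-EM unless the statistical fluctuation is below $1/\sqrt d$. \citet{khc} removed sample splitting and obtained minimax rates up to logarithmic factors; their random-start theorem assumes bounded SNR and also begins with Easy-EM. See also the journal treatment by \citet{kwon24}. \citet{lh24,lh25} derived explicit formulas for the update. In the noiseless case they proved convergence from an exact recurrence for the angle, again with an Easy-EM stage.

Several of our ingredients come from this literature, and we prove each one in the form needed here. Lemma~\ref{lem:angle} is a streamlined version of the Stein's lemma computation of \citet{kwon19}. The self-consistency identity behind Lemma~\ref{lem:radius} is used both there and by \citet{dtz}. For Gaussian mixtures, \citet{wz} compare the signal component with a scalar map $f$ and exploit the decrease of $f(b)/b$; Lemmas~\ref{lem:compare} and~\ref{lem:recip} are in that spirit. \citet{cpt} observed that the signal component of a least squares update concentrates better than the whole vector, and proved this by a leave-one-out argument. Our Lemma~\ref{lem:fluct} uses a random projection for the same purpose.

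\paragraph{Main Contributions.}
We exhibit an explicit potential that population EM contracts at every point having positive correlation with $\bstar$ (Theorem~\ref{thm:pop}). To our knowledge this inequality is new. From it we deduce the main theorem of \citet{kwon19}, titled ``The Finite Sample EM'' there, together with their refinement that the error scales with $\sigma$ at high SNR (Theorem~\ref{thm:main}). Both hold for the update \eqref{eq:em} from the first iteration on.

\subsection{A Roadmap and Proof Outline}

\paragraph{Analysis of the population EM:}
\begin{itemize}
\item {\bf Angle.} The tangent of the angle to $\bstar$ shrinks by a fixed factor at every step.
\item {\bf Signal Component.} The component of the next iterate along $\bstar$ lies between the values of two scalar maps. These maps contract once we pass to reciprocals.
\item {\bf One Potential.} A weighted maximum of the tangent and the error in the reciprocal therefore contracts.
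\end{itemize}

\paragraph{Analysis of the finite-sample EM:}
\begin{itemize}
\item {\bf Statistical Error.} The sampling error is the least squares fit of a residual that is small near $\bstar$ and depends on only two coordinates of the covariate. The first property gives the $\sigma$ scaling. The second removes the need for Easy-EM.
\item {\bf One Induction.} This error uses up at most half of the population gain at every step, until the target accuracy is reached.
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:update} collects four properties of the population update, and Section~\ref{sec:pop} states the contraction. Section~\ref{sec:finite} treats finite samples. Appendices~\ref{app:update}--\ref{app:finite} contain the proofs for these three sections.

\section{The Population EM Update}\label{sec:update}

\subsection{Basic Notation}
Dividing the responses and all parameters by $\sigma$, we take $\sigma=1$, so that $\|\bstar\|=\eta$. We restore $\sigma$ in the statement and discussion of Theorem~\ref{thm:main}. Since $g_i$ is even in $y_i$, we may replace $y_i$ by $z_iy_i$. A generic sample is then
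\[
X\sim\N(0,I_d),\qquad Y=\ip{X}{\bstar}+e,\qquad e\sim\N(0,1)\text{ independent of }X.
\]
Put
\[
s^2=\E Y^2=1+\eta^2,\qquad \rho=\eta^2/s^2=(1+\eta^{-2})^{-1},\qquad \ustar=\bstar/\eta .
\]
We write the current iterate in two ways:
\[
\bbeta=a\ustar+\bbeta_\perp=b\bu,\qquad \bbeta_\perp\perp\ustar,\quad b=\|\bbeta\|.
\]
Its angle with $\bstar$ is $\theta$, so $a=b\cos\theta$ and $\tan\theta=\|\bbeta_\perp\|/a$. The update is odd in $\bbeta$, so we assume $a>0$; for $a<0$ everything holds with $-\bstar$ in place of $\bstar$. Finally, $x_+=\max(x,0)$, the norm of a matrix is its operator norm, and $C$ is a universal constant that may change from line to line.

\subsection{An Explicit Expression for the Update}
Let $U=\ip{X}{\bbeta}$ and $G=Y\tanh(UY)$. The population EM update is
\[
\bbeta'=\E[GX],
\]
and $a'$ and $\theta'$ denote its signal component and its angle with $\bstar$.

\begin{lem}[Angle]\label{lem:angle}
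We have $\bbeta'=R\bbeta+S\bstar$ with $R>0$ and $S\ge Ra\eta/s^2$. Consequently $a'>0$ and
\[
\tan\theta'\le\frac{\tan\theta}{1+\rho}.
\]
\end{lem}

\subsection{Structural Properties of the Update}
For a unit vector $\bu$, define the scalar map
\[
f_{\bu}(b)=\E[\xi_{\bu}\tanh(b\xi_{\bu})],\qquad \xi_{\bu}=Y\ip{X}{\bu},\quad b>0 .
\]
It is positive and increasing, and for $\bbeta=b\bu$ it equals $\ip{\bbeta'}{\bu}$. Two such maps bracket the signal component.

\begin{lem}[Comparison]\label{lem:compare}
$f_{\bu}(b)\cos\theta\le a'\le f_{\ustar}(a)$.
\end{lem}

Each of the two maps has a radius at which it is easy to control.

\begin{lem}[Reference Radius]\label{lem:radius}
We have $f_{\ustar}(\eta)=\eta$, and $f_{\bu}(r)\ge r$ for $r=\eta\max(\cos\theta,1/11)$.
\end{lem}

The slope of $f_{\bu}$ at the origin exceeds one, so $f_{\bu}$ is not a contraction. Passing to reciprocals removes this difficulty.

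\begin{lem}[Contraction of Reciprocals]\label{lem:recip}
Let $f=f_{\bu}$ for any unit vector $\bu$, let $r\in[\eta/11,\eta]$, and put $\kappa=1-\rho/363$. For all $b>0$,
\begin{align}
f(r)\ge r&\quad\Longrightarrow\quad \frac1{f(b)}-\frac1r\le\kappa\Big(\frac1b-\frac1r\Big)_+,\label{eq:below}\\
f(r)\le r&\quad\Longrightarrow\quad \frac1r-\frac1{f(b)}\le\kappa\Big(\frac1r-\frac1b\Big)_+.\label{eq:above}
\end{align}
\end{lem}

\section{Main Results on the Population EM}\label{sec:pop}
Our measure of progress is
\begin{equation}\label{eq:V}
V(\bbeta)=\frac{\max\{|a-\eta|,\ 22\|\bbeta_\perp\|\}}{a}
=\max\Big\{\Big|\frac\eta a-1\Big|,\ 22\tan\theta\Big\},
\end{equation}
with $V=\infty$ when $a\le0$. The numerator is a norm of $\bbeta-\bstar$. The denominator vanishes on the hyperplane that contains the origin and the saddle points, so moving away from that hyperplane counts as progress.

\begin{theorem}[Global Contraction]\label{thm:pop}
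For every $\eta>0$ and every $\bbeta$ with $\ip{\bbeta}{\bstar}>0$,
\[
V(\bbeta')\le\Big(1-\frac{\rho}{726}\Big)V(\bbeta).
\]
\end{theorem}

Two observations connect $V$ to the initial condition and to the final error:
\begin{align}
\cos\theta\ge\gamma>0\ \text{ and }\ b\ge\eta/10&\quad\Longrightarrow\quad V(\bbeta)\le22/\gamma,\label{eq:start}\\
V(\bbeta)\le1/2&\quad\Longrightarrow\quad\|\bbeta-\bstar\|\le4\eta V(\bbeta).\label{eq:end}
\end{align}
The first holds because $\tan\theta\le1/\gamma$ and $0<\eta/a\le10/\gamma$. For the second, $V\le1/2$ forces $a\le2\eta$, while $\|\bbeta-\bstar\|\le|a-\eta|+\|\bbeta_\perp\|\le2aV$.

Thus, for $\epsilon\in(0,1]$, population EM started at any $\bbeta_0$ with $\ip{\bbeta_0}{\bstar}>0$ satisfies $\|\bbeta_T-\bstar\|\le\epsilon\|\bstar\|$ once $T\ge726(1+\eta^{-2})\log(4V(\bbeta_0)/\epsilon)$.

\section{Finite Sample Analysis}\label{sec:finite}
Write $\tilde\bbeta_t$ for the iterates of \eqref{eq:em} with sample splitting. The starting point $\tilde\bbeta_0$ is independent of the data.

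\begin{theorem}[The Finite Sample EM]\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $\gamma,\epsilon,\delta\in(0,1]$, and suppose that $\cos\angle(\tilde\bbeta_0,\bstar)\ge\gamma$ and $\|\tilde\bbeta_0\|\ge\|\bstar\|/10$. Run $T$ iterations, each with
\[
n\ge C(1+\eta^{-2})^3\Big(\frac{d+L}{\epsilon^2}+\frac{L}{\gamma^2}\Big)
\]
samples, where $L=\log(3T/\delta)$. Then, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] if $T\ge1500(1+\eta^{-2})\log\frac{88}{\gamma\epsilon}$, then $\|\tilde\bbeta_T-\bstar\|\le\epsilon\|\bstar\|$;
\item[(b)] if $T\ge1500(1+\eta^{-2})\log\frac{88\sqrt{1+\eta^2}}{\gamma\epsilon}$, then $\|\tilde\bbeta_T-\bstar\|\le\epsilon\min(\sigma,\|\bstar\|)$.
\end{enumerate}
\end{theorem}

For $\gamma=\Omega(1/\sqrt d)$, part (a) requires
\[
n=O\Big(\max(1,\eta^{-6})\frac{d}{\epsilon^2}\log\frac T\delta\Big),\qquad
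T=O\Big(\max(1,\eta^{-2})\max\big(\log d,\log(1/\epsilon)\big)\Big).
\]
This is the main theorem of \citet{kwon19}, whose proofs normalize $\|\bstar\|=1$, and $\eta^{-6}$ is the dependence on the SNR that they report. Part (b) contains their high-SNR guarantee, including the term $\log(1/(\sigma\epsilon))$ in its iteration count.

\subsection{Analysis of the Finite-Sample EM}
Fix $\bbeta$, and let $\bD=\tilde\bbeta'-\bbeta'$ be the difference between the finite-sample and population updates.

\begin{lem}[Statistical Fluctuation]\label{lem:fluct}
Let $L\ge1$ and $n\ge C(d+L)$, and put $\nu=1+\min(\eta,\|\bbeta-\bstar\|)$. With probability at least $1-e^{-L}$,
\begin{equation}\label{eq:fluct}
\|\bD\|\le C\nu\sqrt{\frac{d+L}{n}},\qquad|\ip{\bD}{\ustar}|\le C\nu\sqrt{\frac Ln}.
\end{equation}
\end{lem}

The first bound controls the numerator of $V$. The second, which is free of $d$, controls the denominator, which is of order $\eta/\sqrt d$ at a random start of length about $\eta$. Together they preserve the contraction.

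\begin{theorem}[Finite-Sample Contraction]\label{thm:step}
Let $K,L\ge1$, $\epsilon\in(0,1]$ and $n\ge C\rho^{-3}\big((d+L)/\epsilon^2+K^2L\big)$. If $V(\bbeta)\le v$ for some $v\in[\epsilon/(4s),K]$, then with probability at least $1-e^{-L}$,
\[
V(\tilde\bbeta')\le\Big(1-\frac\rho{1500}\Big)v .
\]
\end{theorem}

Theorem~\ref{thm:main} follows by applying this bound $T$ times.

\subsection{Analysis of Easy-EM}
Our proof does not need Easy-EM, but it covers that algorithm too.

\begin{corol}\label{cor:easy}
Theorem~\ref{thm:step} holds for an Easy-EM step whenever $v\ge\epsilon/4$. Hence Theorem~\ref{thm:main}(a) remains true if any prescribed set of the iterations uses Easy-EM.
\end{corol}

\subsection{Discussions}
A uniformly random direction has $|\cos\theta|\ge\delta_0/\sqrt d$ with probability at least $1-\delta_0$. Theorem~\ref{thm:main} therefore applies to a random start of any length at least $\|\bstar\|/10$, with convergence to whichever of $\pm\bstar$ is nearer. For $\eta\ge1$, part (b) gives the error $\tilde O(\sigma\sqrt{d/n})$, however large $\|\bstar\|$ is.

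We have not optimized the numerical constants. The classification of stationary points in \citet{kwon19} plays no part in the convergence theorem, and we do not revisit it.

\section{Conclusion}
Global convergence of EM for two component MLR follows from one inequality, valid at every angle, norm and SNR. Like the theorem it reproves, our argument uses sample splitting and is not minimax optimal as $\eta\to0$. A natural next question is whether the potential \eqref{eq:V} also shortens the sharper analysis of \citet{khc}.

\appendix

\section{Proofs for the Population EM Update}\label{app:update}
All functions that we differentiate are smooth with derivatives of polynomial growth. This justifies differentiation under the expectation and Stein's identity $\E[X\psi(X)]=\E[\nabla\psi(X)]$. We use the following observation twice: for real $w$ and $z$,
\begin{equation}\label{eq:sym}
\frac{\tanh(w+z)+\tanh(w-z)}2=\frac{\sinh2w}{\cosh2w+\cosh2z}\quad\text{lies between $0$ and $\tanh w$.}
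\end{equation}

\subsection{Proof of Lemma~\ref{lem:angle}}
Let $W=UY$. Stein's identity gives $\bbeta'=\E[\nabla_XG]=R\bbeta+S\bstar$, where
\[
R=\E[Y^2\tanh'W]>0,\qquad S=\E[\tanh W+W\tanh'W].
\]
Write $U=\lambda Y+\tau Z$, with $\lambda=a\eta/s^2>0$ and $Z\sim\N(0,1)$ independent of $Y$. Then $W=\lambda Y^2+\tau YZ$, and Stein's identity in $Z$ yields
\[
S-\lambda R=\E[\tanh W+\tau YZ\tanh'W]=\E[\partial_Z(Z\tanh W)]=\E[Z^2\tanh W].
\]
Averaging over $\pm Z$ and using \eqref{eq:sym} with $w=\lambda Y^2$ shows that this is nonnegative. Hence $a'=Ra+S\eta\ge(1+\rho)Ra$, while $\bbeta'_\perp=R\bbeta_\perp$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
By Lemma~\ref{lem:angle}, $f_{\bu}(b)\cos\theta=Ra+S\eta\cos^2\theta\le Ra+S\eta=a'$. For the upper bound, write
\[
a'=\E\big[\xi_{\ustar}\tanh\big(a\xi_{\ustar}+Y\ip{X}{\bbeta_\perp}\big)\big].
\]
The variable $\ip{X}{\bbeta_\perp}$ is symmetric and independent of $(Y,\xi_{\ustar})$. Average over its sign and apply \eqref{eq:sym} with $w=a\xi_{\ustar}$, which has the sign of $\xi_{\ustar}$. \qed

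\subsection{Proof of Lemma~\ref{lem:radius}}
If $y\sim\N(m,\omega^2)$, then $\E[y\tanh(my/\omega^2)]=m$. Indeed, $y(1-\tanh(my/\omega^2))$ times the density of $y$ is proportional to the odd function $ye^{-y^2/(2\omega^2)}/\cosh(my/\omega^2)$.

Put $p=\eta\cos\theta$ and $\omega^2=s^2-p^2\ge1$. Given $\ip{X}{\bu}$, the law of $Y$ is $\N(p\ip{X}{\bu},\omega^2)$. Therefore
\[
f_{\bu}(p)\ge f_{\bu}(p/\omega^2)=p\,\E\ip{X}{\bu}^2=p.
\]
For $\bu=\ustar$ we have $\omega=1$, and so $f_{\ustar}(\eta)=\eta$.

It remains to treat the radius $\eta/11$. Let $m_j=\E\xi_{\bu}^j$. Then $m_2=s^2+2p^2\ge s^2$, and $m_4\le105s^4$ by the Cauchy--Schwarz inequality. For $w\ge0$, the bound $\sinh w\ge w$ gives $\tanh w\ge w/\sqrt{1+w^2}$. By Jensen's inequality with the weight $\xi_{\bu}^2/m_2$,
\[
\frac{f_{\bu}(r)}{r}\ge\E\frac{\xi_{\bu}^2}{\sqrt{1+r^2\xi_{\bu}^2}}
\ge\frac{m_2}{\sqrt{1+r^2m_4/m_2}}
\ge\frac{s^2}{\sqrt{1+105r^2s^2}}
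\ge\frac{s}{\sqrt{1+105r^2}}.
\]
The right side is at least one when $r=\eta/11$. \qed

\subsection{Proof of Lemma~\ref{lem:recip}}
For $w\ge0$,
\[
\tanh w-w\tanh'w=\int_0^w2t\tanh t\,\tanh't\,dt\ge\int_0^w2\tanh^2t\,\tanh't\,dt=\tfrac23\tanh^3w .
\]
Take $w=b|\xi_{\bu}|$, multiply by $|\xi_{\bu}|$, and take expectations. H\"older's inequality and $\E|\xi_{\bu}|\le s$ give
\[
f(b)-bf'(b)\ge\tfrac23\,\E\big[|\xi_{\bu}|\tanh^3(b|\xi_{\bu}|)\big]\ge\frac{2f(b)^3}{3s^2}.
\]
Since $(b^2/f^2)'=2b(f-bf')/f^3$, it follows that
\begin{equation}\label{eq:mono}
b\longmapsto\frac{b^2}{f(b)^2}-\frac{2b^2}{3s^2}\quad\text{is nondecreasing.}
\end{equation}
Let $k=2r^2/(3s^2)<1$ and $\phi(x)=\sqrt{(1-k)x^2+k}$. Then $\phi(1)=1$, and $\phi$ is Lipschitz with constant $\sqrt{1-k}\le1-k/2\le\kappa$.

Suppose $f(r)\ge r$. If $b\ge r$, then $f(b)\ge r$ and \eqref{eq:below} is immediate. If $b<r$, then \eqref{eq:mono} gives $b^2/f(b)^2-kb^2/r^2\le1-k$, that is,
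\[
\frac{r}{f(b)}\le\phi\Big(\frac rb\Big)\le1+\kappa\Big(\frac rb-1\Big).
\]
This is \eqref{eq:below}. Now suppose $f(r)\le r$. The case $b\le r$ of \eqref{eq:above} is immediate. For $b>r$, \eqref{eq:mono} gives $r/f(b)\ge\phi(r/b)\ge1-\kappa(1-r/b)$, as required. \qed

\section{Proofs for Main Results on the Population EM}\label{app:pop}

\subsection{Proof of Theorem~\ref{thm:pop}}
Write $V=V(\bbeta)$, and note that $1-\rho/726=(1+\kappa)/2$. We must bound $22\tan\theta'$, $1-\eta/a'$ and $\eta/a'-1$ by $(1+\kappa)V/2$.

First, Lemma~\ref{lem:angle} gives $22\tan\theta'\le V/(1+\rho)\le(1-\rho/2)V$.

Second, Lemmas~\ref{lem:compare} and~\ref{lem:radius}, together with \eqref{eq:above} for $f_{\ustar}$ and $r=\eta$, give
\[
1-\frac\eta{a'}\le1-\frac{\eta}{f_{\ustar}(a)}\le\kappa\Big(1-\frac\eta a\Big)_+\le\kappa V.
\]

Third, take $r=\eta\max(\cos\theta,1/11)$ and $t=\tan\theta$, and set
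\[
q=\frac{\eta}{r\cos\theta}=\min\big\{1+t^2,\ 11\sqrt{1+t^2}\big\}\le1+11t\le1+\frac V2 .
\]
Here the first inequality uses the first term of the minimum when $t\le11$, and the second when $t>11$. Multiply \eqref{eq:below} by $\eta/\cos\theta$ and use Lemmas~\ref{lem:compare} and~\ref{lem:radius}:
\[
\frac\eta{a'}\le\frac{\eta}{f_{\bu}(b)\cos\theta}\le q+\kappa\Big(\frac\eta a-q\Big)_+
=\max\Big\{q,\ (1-\kappa)q+\kappa\frac\eta a\Big\}.
\]
Since $q\le1+V/2$ and $\eta/a\le1+V$, the right side is at most $1+(1+\kappa)V/2$. \qed

\section{Proofs for the Finite-Sample EM}\label{app:finite}
Let $\|Z\|_{\psi_2}=\sup_{j\ge1}j^{-1/2}(\E|Z|^j)^{1/j}$ be the sub-Gaussian norm. We use one concentration inequality \citep[Theorem~5.39 and Remark~5.40]{versh}.

\begin{fact}
Let $\bm\zeta_1,\dots,\bm\zeta_n$ be independent copies of a random vector $\bm\zeta\in\R^k$ with $\|\ip{\bm\zeta}{\bm w}\|_{\psi_2}\le A$ for all unit vectors $\bm w$. If $L\ge1$ and $n\ge k+L$, then with probability at least $1-e^{-L}$,
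\[
\Big\|\frac1n\sum_{i=1}^n\bm\zeta_i\bm\zeta_i^\top-\E\bm\zeta\bm\zeta^\top\Big\|\le C_A\sqrt{\frac{k+L}n},
\]
where $C_A$ depends only on $A$.
\end{fact}

For each EM step we invoke the Fact a bounded number of times. Replacing $L$ by a constant multiple of itself absorbs the union bound.

\subsection{Proof of Lemma~\ref{lem:fluct}}

\paragraph{\it Bounding the residual:}
Let $H=G-\ip{X}{\bbeta'}$, so that $\E[HX]=0$. We claim that $\|H\|_{\psi_2}\le C\nu$. For any $\bm w\in\R^d$, put $D=G-\ip{X}{\bm w}$. Then $\|\bbeta'-\bm w\|=\|\E[DX]\|\le(\E D^2)^{1/2}$, and so $H=D-\ip{X}{\bbeta'-\bm w}$ satisfies $\|H\|_{\psi_2}\le C\|D\|_{\psi_2}$. The claim follows from the choices $\bm w=0$ and $\bm w=\bbeta$, because
\[
|G|\le|Y|,\qquad|G-U|\le|Y-U|+1,
\]
and $Y$ and $Y-U$ are centered Gaussians with variances $1+\eta^2$ and $1+\|\bbeta-\bstar\|^2$. To see the second inequality, let $\ell=\min(|U|,|Y|)$. Since $\ell(1-\tanh\ell^2)\le2\ell e^{-2\ell^2}\le1$, we have
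\[
\ell-1\le\ell\tanh\ell^2\le|G|\le|Y|.
\]
As $G$ has the sign of $U$, it follows that $|G-U|=\big||G|-|U|\big|\le\big||Y|-|U|\big|+1$.

\paragraph{\it Bounding the norm:}
Let $\bX$ be the $n\times d$ design matrix, and let $\bm h\in\R^n$ list the samples of $H/\nu$. By \eqref{eq:em},
\[
\bD/\nu=(\bX^\top\bX)^{-1}\bX^\top\bm h .
\]
The second moment matrix of $(X,H/\nu)$ is block diagonal with first block $I_d$. The Fact therefore gives $\bX^\top\bX/n\succeq I_d/2$ and $\|\bX^\top\bm h/n\|\le C\sqrt{(d+L)/n}$. This proves the first bound in \eqref{eq:fluct}.

\paragraph{\it Bounding the signal component:}
Choose orthonormal coordinates whose first $k\le2$ directions span $\{\bbeta,\bstar\}$. Split $\bX=[\bX_1,\bX_2]$ and $\bD=(\bD_1,\bD_2)$ accordingly. By Lemma~\ref{lem:angle}, $\bbeta'$ lies in this span, so $B=[\bX_1,\bm h]$ is independent of $\bX_2$.

Let $Q$ be the projection onto the orthogonal complement of the column space of $\bX_2$. It is a uniformly random projection of rank $m=n-d+k\ge n/2$, independent of $B$. Minimizing the least squares objective first over the second block of coefficients gives the Frisch--Waugh formula
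\begin{equation}\label{eq:fw}
\bD_1/\nu=(\bX_1^\top Q\bX_1)^{-1}\bX_1^\top Q\bm h .
\end{equation}
We now argue as in the Johnson--Lindenstrauss lemma. For fixed $\bm z\ne0$, rotation invariance shows that $\bm z^\top Q\bm z/\|\bm z\|^2$ has the law of $\sum_{i\le m}Z_i^2/\sum_{i\le n}Z_i^2$, with independent standard Gaussians $Z_i$. Applying the Fact in dimension one to both sums gives
\begin{equation}\label{eq:jl}
\Big|\frac{\bm z^\top Q\bm z}m-\frac{\|\bm z\|^2}n\Big|\le C\sqrt{\frac Ln}\,\frac{\|\bm z\|^2}n .
\end{equation}
The Fact in dimension $k+1\le3$ gives $\|B^\top B/n-\Sigma\|\le C\sqrt{L/n}$, where $\Sigma=\mathrm{diag}(I_k,\E H^2/\nu^2)$. In particular, each column of $B$ has squared norm at most $Cn$. Condition on $B$, and apply \eqref{eq:jl} to its columns and their pairwise sums, at most six vectors in all. By polarization,
\[
\|B^\top QB/m-\Sigma\|\le C\sqrt{L/n}.
\]
Thus $\bX_1^\top Q\bX_1/m\succeq I_k/2$ and $\|\bX_1^\top Q\bm h/m\|\le C\sqrt{L/n}$. Now \eqref{eq:fw} yields $|\ip{\bD}{\ustar}|\le\|\bD_1\|\le C\nu\sqrt{L/n}$. \qed

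\subsection{Proof of Theorem~\ref{thm:step}}
Let $\mu=\rho/1500$. Theorem~\ref{thm:pop} gives $V(\bbeta')\le(1-2\mu)v$, and in particular $\eta/a'\le1+v$. We also have $\nu\le1+4\eta\min(1,v)$. This follows from \eqref{eq:end} if $v\le1/2$, and from $\nu\le1+\eta$ otherwise. Using $(1+v)\min(1,v)\le2v$, $\eta=s\sqrt\rho$ and $1/s\le\min(4v/\epsilon,K)$, we obtain
\begin{equation}\label{eq:ratio}
\frac\nu{a'}\le\frac{1+v}\eta+8v\le\frac{1/s+9v}{\sqrt\rho}\le\frac{13}{\sqrt\rho}\min\Big(\frac v\epsilon,\,K\Big).
\end{equation}
Combine \eqref{eq:ratio} with \eqref{eq:fluct}. If the constant in the sample size is large enough, then with probability at least $1-e^{-L}$,
\[
\frac{22\|\bD\|}{a'}\le\frac{Cv}{\epsilon}\sqrt{\frac{d+L}{\rho n}}\le\frac{\mu v}2,\qquad
\frac{|\ip{\bD}{\ustar}|}{a'}\le CK\sqrt{\frac{L}{\rho n}}\le\frac\mu2 .
\]
On this event $\tilde\bbeta'=\bbeta'+\bD$ has a positive signal component, and the definition \eqref{eq:V} gives
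\[
V(\tilde\bbeta')\le\frac{a'V(\bbeta')+22\|\bD\|}{a'-|\ip{\bD}{\ustar}|}\le\frac{1-3\mu/2}{1-\mu/2}\,v\le(1-\mu)v .
\]
This is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Put $K=22/\gamma$ and
\[
v_t=\max\big\{(1-\mu)^tK,\ \epsilon/(4s)\big\}.
\]
By \eqref{eq:start}, $V(\tilde\bbeta_0)\le v_0$. Suppose that $V(\tilde\bbeta_t)\le v_t$. The next batch is independent of $\tilde\bbeta_t$, so Theorem~\ref{thm:step} gives $V(\tilde\bbeta_{t+1})\le(1-\mu)v_t\le v_{t+1}$, except with conditional probability at most $e^{-L}\le\delta/T$. Hence $V(\tilde\bbeta_T)\le v_T$ with probability at least $1-\delta$.

In case (a) we have $v_T\le\epsilon/4$, and \eqref{eq:end} bounds the error by $\epsilon\eta$. In case (b) we have $v_T=\epsilon/(4s)$, and \eqref{eq:end} bounds the error by $\epsilon\eta/s\le\epsilon\min(1,\eta)$. Multiplying by $\sigma$ restores the original units. \qed

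\subsection{Proof of Corollary~\ref{cor:easy}}
For Easy-EM, $\bD=\frac1n\sum_ig_i\bx_i-\E[GX]$. Since $|G|\le|Y|$, the Fact applied to $(X,G/s)$ and to $(\ip{X}{\ustar},G/s)$ gives \eqref{eq:fluct} with $\nu=s$. For $v\in[\epsilon/4,K]$,
\[
\frac{s}{a'}\le\frac{1+v}{\sqrt\rho}\le\frac{5}{\sqrt\rho}\min\Big(\frac v\epsilon,\,K\Big).
\]
This replaces \eqref{eq:ratio}, and the rest of the proof of Theorem~\ref{thm:step} is unchanged. For the second assertion, repeat the induction above with $v_t=\max\{(1-\mu)^tK,\epsilon/4\}$. \qed

\end{document}
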